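\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\begin{frontmatter}

\title{Convergence of the Ramshaw-Mesina Iteration by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2024 \c{C}{\i}b{\i}k and Layton studied the Uzawa iteration with the Ramshaw-Mesina pressure update
\[
p^{n+1}-p^{n}+\beta\nabla\cdot(u^{n+1}-u^{n})+\alpha^{2}\nabla\cdot u^{n+1}=0,
\qquad \beta\geq0,\ \alpha^{2}>0.
\]
For a self-adjoint Schur complement with spectrum in $[m,M]$, $m>0$, they proved convergence by an energy argument when $\beta+\alpha^{2}<1/M$. This note gives a simpler proof, which adds the absolute values of the two coefficients in the error recurrence. In the same Hilbert space setting, it yields a geometric rate under the weaker condition $2\beta+\alpha^{2}<2/M$. That condition is sharp when $M$ is an eigenvalue.
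\end{abstract}

\end{frontmatter}

\section{Introduction}

In 2024 \c{C}{\i}b{\i}k and Layton \cite{CL24} turned the regularization $p_{t}+\beta\nabla\cdot u_{t}+\alpha^{2}\nabla\cdot u=0$ of Ramshaw and Mesina \cite{RM91} into a solver for saddle point problems. For the Stokes equations, their method advances $u^{n},p^{n}$ by
\begin{equation}\label{eq:Stokes}
\left\{
\begin{array}{ll}
\textit{Step 1:} & -\triangle u^{n+1}+\nabla p^{n}=f\text{ in }\Omega,\quad u^{n+1}|_{\partial\Omega}=0,\\[3pt]
\textit{Step 2:} & p^{n+1}-p^{n}+\beta\nabla\cdot(u^{n+1}-u^{n})+\alpha^{2}\nabla\cdot u^{n+1}=0.
\end{array}
\right.
\end{equation}
Uzawa's method is the case $\beta=0$. Let the Schur complement be self-adjoint with spectrum in $[m,M]$, $m>0$, and let $\alpha^{2}>0$. Theorem 2.1 of \cite{CL24} states that the iteration converges if $\beta\geq0$ and $\beta+\alpha^{2}<1/M$. Its proof polarizes three inner products, regroups the result into a five-term energy and a four-term dissipation, shows that both are non-negative, and sums.

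No energy is needed. At a spectral value $\lambda$, each pressure error is a combination of the previous two with the weights
\[
1-(\beta+\alpha^{2})\lambda\qquad\text{and}\qquad\beta\lambda .
\]
Under the hypothesis of \cite{CL24} these weights are non-negative and add up to $1-\alpha^{2}\lambda<1$, so the error decays geometrically. Section 2 writes this out. Taking absolute values of the weights costs no extra step and extends the range to $2\beta+\alpha^{2}<2/M$. Section 3 compares this range with the experiment in \cite{CL24}.

\textbf{Some related work}. The closest work is \cite{CL24}, from which we take the formulation and the elimination of the velocity. We know of no later proof of its theorem. Our tools are classical. Bounding error polynomials on the spectrum is the usual way to analyze Richardson-type methods, including Uzawa's; for the latter see Bacuta \cite{B06} and Nochetto and Pyo \cite{NP04}. The stability test $|a|+|b|<1$ for $x_{n+1}=ax_{n}+bx_{n-k}$ is often named after Clark \cite{C76}.

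With the velocity eliminated, (\ref{eq:Stokes}) is an instance of the generalized optimistic gradient method of Mokhtari, Ozdaglar and Pattathil \cite{MOP20}, also used as a proportional-integral update of Lagrange multipliers \cite{S24}. In finite dimensions that method has been studied through characteristic roots \cite{ZY20,ZPY22} and the circle criterion \cite{AP22}. The finite dimensional threshold can be read off from a standard root test, and we claim no priority for it. The contribution here is the short proof, which locates no roots and holds in any Hilbert space.

\section{Proof of convergence}

The setting is that of \cite{B06,CL24}. We are given Hilbert spaces $\mathbf{V}$ and $P$, an isomorphism $A:\mathbf{V}\rightarrow\mathbf{V}^{\ast}$, a bounded operator $B:\mathbf{V}\rightarrow P$ with adjoint $B^{\ast}:P\rightarrow\mathbf{V}^{\ast}$, and $f\in\mathbf{V}^{\ast}$. The abstract form of (\ref{eq:Stokes}) is
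\begin{equation}\label{eq:Iteration}
\left\{
\begin{array}{l}
Au^{n+1}+B^{\ast}p^{n}=f,\\[3pt]
p^{n+1}-p^{n}-\beta B(u^{n+1}-u^{n})-\alpha^{2}Bu^{n+1}=0.
\end{array}
\right.
\end{equation}
Stokes flow is the case $\mathbf{V}=(H_{0}^{1}(\Omega))^{d}$, $P=L_{0}^{2}(\Omega)$, $A=-\triangle$, $B=-\nabla\cdot$. Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $P$. As in \cite{CL24}, we assume that $\cA:=BA^{-1}B^{\ast}$ is self-adjoint and that, for constants $0<m\leq M$,
\begin{equation}\label{eq:Bounds}
m|q|^{2}\leq(\cA q,q)\leq M|q|^{2}\quad\text{for all }q\in P.
\end{equation}
The problem $Au+B^{\ast}p=f$, $Bu=0$ then has the unique solution $p=\cA^{-1}BA^{-1}f$, $u=A^{-1}(f-B^{\ast}p)$.

We use one textbook fact \cite[Section VII.1]{RS80}: for a self-adjoint $\cA$ satisfying (\ref{eq:Bounds}) and any real polynomial $g$,
\begin{equation}\label{eq:Poly}
\|g(\cA)\|\leq\max_{m\leq\lambda\leq M}|g(\lambda)|.
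\end{equation}
For matrices this is just expansion in an orthonormal basis of eigenvectors.

\begin{theorem}\label{thm:Main}
In this setting, let $\beta\geq0$, $\alpha^{2}>0$ and $2\beta+\alpha^{2}<2/M$. The last condition holds in particular if $\beta+\alpha^{2}<1/M$. Then the iterates (\ref{eq:Iteration}) converge to $(u,p)$ in $\mathbf{V}\times P$ from every $(u^{0},p^{0})$, and $e^{n}:=p-p^{n}$ satisfies
\[
|e^{n}|\leq\rho^{\lfloor n/2\rfloor}\left(|e^{0}|+|e^{1}|\right),\qquad
\rho:=\max\{1-\alpha^{2}m,\ (2\beta+\alpha^{2})M-1\}<1.
\]
\end{theorem}

\begin{proof}
Step 1 gives $u^{n+1}-u=A^{-1}B^{\ast}e^{n}$, so it suffices to bound $e^{n}$. It also gives $Bu^{n+1}=\cA e^{n}$, and so Step 2 reads
\begin{equation}\label{eq:Error}
e^{n+1}=\left[I-(\beta+\alpha^{2})\cA\right]e^{n}+\beta\cA e^{n-1},\qquad n\geq1.
\end{equation}
Hence $e^{n}=g_{n}(\cA)e^{0}+h_{n}(\cA)e^{1}$, where the polynomials $g_{n}(\lambda)$ and $h_{n}(\lambda)$ solve
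\[
x_{n+1}=\left[1-(\beta+\alpha^{2})\lambda\right]x_{n}+\beta\lambda\,x_{n-1}
\]
with $(x_{0},x_{1})=(1,0)$ and $(0,1)$ respectively. For $m\leq\lambda\leq M$,
\begin{equation}\label{eq:Key}
\left|1-(\beta+\alpha^{2})\lambda\right|+\beta\lambda
=\max\{1-\alpha^{2}\lambda,\ (2\beta+\alpha^{2})\lambda-1\}\leq\rho .
\end{equation}
The triangle inequality gives $|x_{n+1}|\leq\rho\max\{|x_{n}|,|x_{n-1}|\}$. By induction $|g_{n}|,|h_{n}|\leq\rho^{\lfloor n/2\rfloor}$ on $[m,M]$, and (\ref{eq:Poly}) finishes the proof.
\end{proof}

The following remarks are not needed for the theorem.

\begin{remark}[Sharpness]\label{rem:Sharp}
Suppose that $\cA q=Mq$ for some $q\neq0$, as happens in finite dimensions for the best constant $M$. Let
\[
\chi(z):=z^{2}-\left[1-(\beta+\alpha^{2})M\right]z-\beta M .
\]
If $2\beta+\alpha^{2}\geq2/M$, then $\chi(-1)=2-(2\beta+\alpha^{2})M\leq0$, so $\chi$ has a real root $z\leq-1$. Substitution shows that $p^{n}=p-z^{n}q$, $u^{n}=u+z^{n-1}A^{-1}B^{\ast}q$ solves (\ref{eq:Iteration}). This sequence does not converge.
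\end{remark}

\begin{remark}[The case $\alpha=0$]
The assumption $\alpha^{2}>0$ is implicit in \cite{CL24}. If $\alpha=0$ and $0\leq\beta<1/M$, the iterates still have a limit, because $e^{n+1}-e^{n}=-\beta\cA(e^{n}-e^{n-1})$ and $\|\beta\cA\|<1$. The limit need not be $(u,p)$, since every pair with $Au^{0}+B^{\ast}p^{0}=f$ is then a fixed point.
\end{remark}

\begin{remark}[Doing without spectral theory]
If the rate is not wanted, even (\ref{eq:Poly}) can be avoided, by the standard device of testing with the increment. Put $d^{n}=e^{n}-e^{n-1}$ and $|q|_{\cA}^{2}=(\cA q,q)$. Then (\ref{eq:Error}) is $d^{n+1}+\alpha^{2}\cA e^{n}=-\beta\cA d^{n}$. The inner product with $2d^{n+1}$ and Young's inequality give
\[
2|d^{n+1}|^{2}+\alpha^{2}\left(|e^{n+1}|_{\cA}^{2}-|e^{n}|_{\cA}^{2}-|d^{n+1}|_{\cA}^{2}\right)
\leq\beta|d^{n}|_{\cA}^{2}+\beta|d^{n+1}|_{\cA}^{2}.
\]
By (\ref{eq:Bounds}), the non-negative quantity $\alpha^{2}|e^{n}|_{\cA}^{2}+\beta|d^{n}|_{\cA}^{2}$ therefore drops by at least $[2-(2\beta+\alpha^{2})M]\,|d^{n+1}|^{2}$ from $n$ to $n+1$. Under the hypotheses of Theorem \ref{thm:Main} this forces $d^{n}\rightarrow0$, and then $\alpha^{2}e^{n}=-\cA^{-1}d^{n+1}-\beta d^{n}\rightarrow0$.
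\end{remark}

\section{The numerical test revisited}

We report no new computations, but Theorem \ref{thm:Main} can be compared with those of \cite{CL24}. For the Stokes problem one may take $M=1$. Indeed, $\|\nabla\cdot v\|\leq\|\nabla v\|$ in the $L^{2}$ norm for all $v\in(H_{0}^{1}(\Omega))^{d}$, see e.g.\ \cite{NP04}. With $v=A^{-1}B^{\ast}q$ we get
\[
\|\nabla v\|^{2}=(\cA q,q)=-(\nabla\cdot v,q)\leq\|\nabla v\|\,|q|,
\]
so $(\cA q,q)\leq|q|^{2}$. The same holds for a conforming inf-sup stable finite element pair, with $B$ the $L^{2}$ projection of $-\nabla\cdot$ onto the pressure space. Fixed inhomogeneous boundary data cancel in the error equation.

Table 1 of \cite{CL24} records convergence for a driven cavity with Taylor-Hood elements, $\alpha^{2}=1.5$ and five values of $\beta$ from $0$ to $0.2$. With $M=1$, none of these choices satisfies $\beta+\alpha^{2}<1/M$. All of them satisfy $2\beta+\alpha^{2}\leq1.9<2$, so Theorem \ref{thm:Main} covers the whole table. Divergence is reported there for $\beta>0.2$, without a list of the values tried. With exact solves, the theorem shows that convergence cannot fail before $\beta=0.25$.

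\section{Conclusion}

The convergence theorem of \c{C}{\i}b{\i}k and Layton comes down to the scalar estimate (\ref{eq:Key}). For $\beta\geq0$, $\alpha^{2}>0$ and a self-adjoint Schur complement satisfying (\ref{eq:Bounds}), that estimate gives geometric convergence when $2\beta+\alpha^{2}<2/M$. At $\beta=0$ this is the classical condition for Uzawa's method. The argument uses an exact solve in Step 1, so it does not cover the variant with a Richardson velocity step suggested in \cite{CL24}.

\end{document}
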